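\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A short proof of convergence for counterfactual martingale posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A martingale posterior for a counterfactual distribution is built by integrating a predictive distribution for the outcome against one for the covariates. \citet{steiner2026} show that this integral converges weakly almost surely, by estimating how far it is from a martingale and applying a limit theorem for almost conditionally identically distributed sequences. Here we obtain their theorem directly from Doob's convergence theorem and Fatou's lemma, by letting the two factors converge before integrating. The proof uses no limit theorem for random measures and asks nothing of the outcome update except the martingale property. In particular, the bounds on the outcome density and on the copula densities that update it can be dropped, so the result covers the Gaussian copula used in practice. Convergence in an instrumental variables design follows in a few lines.
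\end{abstract}

\section{Introduction}

Predictive resampling \citep{fong2023} produces a posterior draw by imputing future observations and following the predictive distribution to its limit. For causal questions, \citet{steiner2026} apply it to the interventional density
\[
    p_i(y(x)) = \int p_i(y \mid x, w)\, p_i(w) \dd\mu_w(w),
\]
and their main result, Theorem~1, is that the corresponding distributions converge weakly almost surely. The obstacle is that both factors are updated with the same imputed observation. Each is a martingale, but their product in general is not.

Earlier work gives the convergence of a single martingale of probability measures \citep{aldous1985, berti2004}. In regression, \citet[Theorem~6]{fong2023} obtain the convergence of the conditional predictive at each fixed covariate value from a theorem of \citet{berti2006} on random measures. This is the closest precedent for our approach. When the covariates follow the Bayesian bootstrap, one could mix that result over the finitely many atoms, and \citet{liu2026} indeed attribute weak convergence of the joint predictive to \citet{fong2023}. For martingale densities, \citet{berti2013} relate convergence in total variation to uniform integrability, and \citet{garelli2024} prove such convergence for bounded copula updates. \citet{liu2026} prove it for a regression scheme with a fixed covariate distribution.

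More recent theory allows the martingale identity to hold only approximately. \citet{leisen2025} consider quasi-martingales, while \citet{battiston2025} introduce almost conditionally identically distributed (a.c.i.d.) sequences, building on the almost supermartingales of \citet{robbins1971}. The proof of \citet{steiner2026}, which is the only proof of their theorem that we know of, takes this route. It expands the product of the two updates, isolates a covariance term, bounds each increment by $\mathcal{O}(i^{-1})$ and then invokes the a.c.i.d.\ limit theorem.

We give a proof that needs none of these steps. If two sequences converge almost surely, then so does their product, whatever the dependence between them. It remains to pass to the limit under the integral, and Fatou's lemma does this once we know that no mass is lost. The ingredients are classical, including the device of taking martingale limits of a distribution function at rational points. Our contribution is to notice that they suffice, for discrete and continuous covariates alike. The proof, in Appendix~\ref{app:main}, uses none of the results cited above, and nothing in the later appendices is needed for it.

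\section{Preliminaries}

\subsection{Setting and notation}

We keep the notation of \citet{steiner2026}, with a real outcome $Y$, a treatment $X$ and covariates $W$. The first $n$ observations are fixed, later ones are imputed, and $\mathcal{F}_i$ is generated by the first $i$. At step $i \geq n$, the predictive densities $p_i(y \mid x, w)$ and $p_i(w)$ are taken with respect to $\sigma$-finite measures $\mu_y$ and $\mu_w$. They are determined by $\mathcal{F}_i$, jointly measurable in the data and their arguments, and non-random for $i = n$. We write $P_i(y(x))$ for the probability measure with density $p_i(y(x))$.

The only fact about martingale limits that we need is Doob's theorem: a uniformly integrable real martingale converges almost surely and in mean \citep[Chapter~14]{williams1991}. Recall that a non-negative sequence $(L_i)$ is uniformly integrable if it is bounded, or more generally if $\E[L_i^2]$ or $\E[L_i \log L_i]$ is bounded.

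\subsection{Predictive rules} \label{sec:rules}

\citet[Section~2.3]{steiner2026} use two kinds of rule whose densities are martingales.

\subsubsection{The Bayesian bootstrap}

Under the Bayesian bootstrap \citep{rubin1981}, $p_i(w)$ is the proportion of $W_1, \ldots, W_i$ equal to $w$, and $\mu_w$ is counting measure on the observed values. This is their default rule for the covariates.

\subsubsection{Recursive copula updates}

The copula update \citep{hahn2018, fong2023} of a conditional density, with distribution function $P_i(y \mid x, w)$, is
\begin{align} \label{eq:copula}
    p_i(y \mid x, w) = \big[ 1 - a_i + a_i\, c\big(P_{i-1}(y \mid x, w), V_i\big) \big]\, p_{i-1}(y \mid x, w).
\end{align}
Here $c$ is a copula density, by default the Gaussian one $c_\rho$ with $\rho \in (0,1)$, and $V_i = P_{i-1}(Y_i \mid X_i, W_i)$. The weight is $a_i = \alpha_i s_i / (1 - \alpha_i + \alpha_i s_i)$, where $\alpha_i = (2 - 1/i)/(i+1)$. The factor $s_i$ is a product of terms $c_{\rho'}(\Phi(b), \Phi(b'))$ over corresponding coordinates $b$ of $(x, w)$ and $b'$ of $(X_i, W_i)$, with $\Phi$ the standard Gaussian distribution function. Since $V_i$ is uniform given $\mathcal{F}_{i-1}$ and $(X_i, W_i)$, the update is a martingale. This is their default rule for the outcome.

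The same recursion can update $p_i(w)$. In that case $a_i = \alpha_i$, and for vector $w$ the copula term is a product over coordinates, evaluated at the successive conditional distribution functions.

\section{Martingale posterior counterfactual convergence} \label{sec:main}

We work under two assumptions. The first is that of \citet{steiner2026}. The second records the only further property of their covariate rules that we use.

\begin{assumption}[Martingale property] \label{ass:mart}
    For all $y$, $x$ and $w$, the sequences $p_i(y \mid x, w)$ and $p_i(w)$, $i \geq n$, are martingales with respect to $(\mathcal{F}_i)$.
\end{assumption}

\begin{assumption}[Covariate rule] \label{ass:ui}
    For $\mu_w$-almost every $w$, the sequence of random variables $p_i(w)$, $i \geq n$, is uniformly integrable.
\end{assumption}

The following result is proved in Appendix~\ref{app:main}.

\begin{theorem}[Convergence of the interventional distribution] \label{thm:main}
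    Under Assumptions~\ref{ass:mart} and~\ref{ass:ui}, for each treatment level $x$, the sequence $P_i(y(x))$ almost surely converges weakly to a random probability measure $P_\infty(y(x))$. Assumption~\ref{ass:ui} holds automatically if the covariates follow the Bayesian bootstrap or a copula update with bounded copula densities.
\end{theorem}

This contains Theorem~1 of \citet{steiner2026}. As their Remark~1 specifies and their proof requires, that theorem concerns the default rules: a copula update for the outcome and the Bayesian bootstrap for the covariates. Theorem~\ref{thm:main} allows every martingale rule for the outcome and does not need their bounds on the outcome update.

\subsection{Considerations on the assumptions}

\paragraph{The boundedness conditions.} Removing these conditions matters for the default algorithm. The Gaussian copula density satisfies
\begin{align} \label{eq:gauss}
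    c_\rho(\Phi(b), \Phi(b')) = \frac{1}{\sqrt{1 - \rho^2}} \exp\left( \frac{b^2}{2} - \frac{(b - \rho b')^2}{2(1 - \rho^2)} \right).
\end{align}
At $b' = b$ the exponent is $\rho b^2/(1 + \rho)$, so $c_\rho$ is unbounded for every $\rho \in (0,1)$. The uniform bound used in the original proof is therefore not available for this copula, whereas Theorem~\ref{thm:main} applies.

\paragraph{Is the martingale property enough for the covariates?} Apart from its accompanying remark, the original statement could be read as allowing arbitrary martingale updates, subject only to bounds on the outcome density and the copula densities. That broader statement is false. Appendix~\ref{app:example} gives martingale updates for which both bounds equal $2$ and $P_i(y(x))$ diverges on every path. Thus Assumption~\ref{ass:ui} cannot simply be omitted.

\paragraph{Densities.} Since posterior draws are usually displayed as densities, a stronger mode of convergence is also of interest. Applying the same idea to densities gives the following complement, proved in Appendix~\ref{app:tv}. We show there too that a Gaussian copula update of the covariates satisfies Assumption~\ref{ass:ui}, so all the rules of Section~\ref{sec:rules} are covered.

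\begin{proposition}[Convergence of the interventional density] \label{prop:tv}
    Let Assumptions~\ref{ass:mart} and~\ref{ass:ui} hold. Suppose that the outcome densities are bounded by a constant, or that they follow \eqref{eq:copula} with Gaussian copulas. Then, for each $x$, the density $p_i(y(x))$ almost surely converges in $L_1(\mu_y)$.
\end{proposition}

\section{Extension to instrumental variables}

Now let the treatment $X$ and an instrument $Z$ be binary, with both values of $Z$ observed. The predictive share of compliers is $p_{CP,i} = p_i(X = 1 \mid Z = 1) - p_i(X = 1 \mid Z = 0)$. With $\lambda_i = p_i(X = x \mid Z = 1 - x)/p_{CP,i}$, the complier distribution in \citet[Section~4.1]{steiner2026} is
\begin{align} \label{eq:iv}
    P_i(y(x) \mid CP) = (1 + \lambda_i)\, P_i(y \mid X = x, Z = x) - \lambda_i\, P_i(y \mid X = x, Z = 1 - x).
\end{align}
Their Theorem~2 treats this sequence through a lemma on products and ratios of martingales. We can instead take limits term by term, as shown in Appendix~\ref{app:iv}.

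\begin{corollary}[Convergence of the complier distribution] \label{cor:iv}
    Suppose that each $p_i(y \mid x, z)$ is a martingale, that $(X, Z)$ follows the Bayesian bootstrap, and that $p_{CP,n} \neq 0$. Then, almost surely, \eqref{eq:iv} is defined for all large $i$ and converges, against every bounded continuous function, to a signed measure of total mass one. The limit is a probability measure whenever infinitely many of the terms are.
\end{corollary}

The original proof takes $p_{CP,i}$ to be bounded away from zero and treats the terms as probability measures, and in that situation Corollary~\ref{cor:iv} gives its conclusion. Non-negativity does not follow from the martingale property. For instance, if the two outcome distributions in \eqref{eq:iv} are mutually singular and never updated, the limit has a negative part whenever $\lim_i \lambda_i > 0$.

\section{Conclusion}

The counterfactual martingale posterior exists because its two factors converge separately and neither loses mass. Their covariance never has to be computed. The a.c.i.d.\ theory remains useful for rules whose factors are not themselves martingales, such as the parametric plug-in updates mentioned in Remark~1 of \citet{steiner2026}. These lie outside their theorem, and we have not treated them.

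\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}} \label{app:main}

\paragraph{Setup.} Fix $x$, and let $F_i(t, w) = \int_{(-\infty, t]} p_i(y \mid x, w) \dd\mu_y(y)$. By Assumption~\ref{ass:mart} and Tonelli's theorem, this is a martingale with values in $[0,1]$. Put $F = \liminf_i F_i$ and $q(w) = \liminf_i p_i(w)$. These are jointly measurable, and $F$ is non-decreasing in $t$. The distribution function of $P_i(y(x))$ and its candidate limit are
\[
    G_i(t) = \int F_i(t, w)\, p_i(w) \dd\mu_w(w), \qquad G(t) = \int F(t, w)\, q(w) \dd\mu_w(w).
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Doob's theorem, for every $t$ and almost every $w$, we have $F_i(t, w) \to F(t, w)$ and $p_i(w) \to q(w)$, almost surely and in mean.

No mass is lost in these limits. The quantity $M(w) = \lim_{t \to \infty} [F(t, w) - F(-t, w)]$ is at most one, and by Fatou's lemma so is $\int q \dd\mu_w$. Their means are
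\[
    \E[M(w)] = \lim_{t \to \infty} [F_n(t, w) - F_n(-t, w)] = 1, \qquad \E \int q \dd\mu_w = \int p_n(w) \dd\mu_w(w) = 1,
\]
so both equal one almost surely. By Fubini's theorem, there is a single event of probability one on which $\int q \dd\mu_w = 1$ and, for almost every $w$, both $M(w) = 1$ and the two limits above hold at all rational $t$. We work on this event.

For rational $t$, Fatou's lemma applied to $F_i(t, w)\, p_i(w)$ and to $(1 - F_i(t, w))\, p_i(w)$ gives
\[
    \liminf_i G_i(t) \geq G(t), \qquad \liminf_i\, (1 - G_i(t)) \geq 1 - G(t).
\]
Hence $G_i(t) \to G(t)$ at all rational $t$, and by monotonicity at all continuity points of $G$. Moreover, $0 \leq G \leq 1$ and $G(t) - G(-t) \to \int M q \dd\mu_w = 1$ as $t \to \infty$. So $t \mapsto G(t+)$ is the distribution function of a probability measure $P_\infty(y(x))$, which is the weak limit of $P_i(y(x))$. Each $G(t+)$ is a random variable, so $P_\infty(y(x))$ is a random probability measure.

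It remains to check Assumption~\ref{ass:ui} in the two stated cases. Under the Bayesian bootstrap, $p_i(w) \leq 1$. Under a bounded copula update, $|p_i(w) - p_{i-1}(w)| \leq K \alpha_i\, p_{i-1}(w)$ for a constant $K$. Orthogonality of martingale increments then gives $\E[p_i(w)^2] \leq (1 + K^2 \alpha_i^2)\, \E[p_{i-1}(w)^2]$, so the second moments are bounded because $\sum_i \alpha_i^2 < \infty$.
\end{proof}

\begin{remark}
    For the default rules of \citet{steiner2026}, even Fatou's lemma and the Fubini step can be left out. There $G_i(t) = \sum_w F_i(t, w)\, p_i(w)$ is a sum of at most $n$ products of $[0,1]$-valued martingales, so it converges almost surely. The limit has total mass one because $M(w) = 1$ and $\sum_w q(w) = 1$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:tv}} \label{app:tv}

We first give a lemma that is needed only for Gaussian copulas. It uses an entropy version of the classical criterion of \citet{kakutani1948}. Kullback--Leibler increments of the copula recursion were studied, for independent data, by \citet{hahn2018}.

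\begin{lemma} \label{lem:gauss}
    Fix $(x, w)$. If \eqref{eq:copula} uses Gaussian copulas with correlations in $(0,1)$, then the sequence $p_i(y \mid x, w)$ is uniformly integrable for almost every $y$. Likewise, the Gaussian copula update of the covariates satisfies Assumption~\ref{ass:ui}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Write \eqref{eq:copula} as $f_i(y) = r_i(y) f_{i-1}(y)$. By \eqref{eq:gauss}, $s_i$ is bounded by a constant $K$ depending on $(x, w)$, and $\alpha_i \leq 1/2$, so $a_i \leq 2K\alpha_i$. Substituting $u = P_{i-1}(y \mid x, w)$ and using that $V_i$ is uniform, we obtain
\[
    \E \int (r_i - 1)^2 f_{i-1} \dd y \leq 4K^2 \alpha_i^2 \int_0^1\!\!\int_0^1 (c_\rho(u, v) - 1)^2 \dd u \dd v = 4K^2 \alpha_i^2\, \frac{\rho^2}{1 - \rho^2}.
\]
This is summable, so $S(y) = \sum_{i > n} \E[(r_i(y) - 1)^2 f_{i-1}(y)]$ is finite for almost every $y$. Fix such a $y$. If $f_n(y) = 0$, the sequence vanishes. Otherwise put $L_i = f_i(y)/f_n(y)$. Since $r \log r \leq (r - 1) + (r - 1)^2$,
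\[
    L_i \log L_i \leq r_i L_{i-1} \log L_{i-1} + L_{i-1}(r_i - 1) + L_{i-1}(r_i - 1)^2.
\]
As $\E[r_i \mid \mathcal{F}_{i-1}] = 1$, taking expectations and summing gives $\E[L_i \log L_i] \leq S(y)/f_n(y)$ for every $i$. This proves uniform integrability.

For $d$-dimensional covariates, the successive conditional distribution functions map $p_{i-1}(w)$ to the uniform density on $(0,1)^d$. The same argument then applies, with $a_i = \alpha_i$ and with $(1 - \rho^2)^{-d} - 1$ in place of $\rho^2/(1 - \rho^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
In either case, for each $w$, the martingale $p_i(y \mid x, w)$ is uniformly integrable for almost every $y$. It therefore converges almost surely and in mean to $f(y, w) = \liminf_i p_i(y \mid x, w)$. As in Appendix~\ref{app:main}, $\int f(y, w) \dd\mu_y(y)$ is at most one and has mean one, so it equals one almost surely. By Fubini's theorem, almost surely, the joint densities $p_i(y \mid x, w)\, p_i(w)$ converge almost everywhere to the probability density $f(y, w)\, q(w)$. By Scheff\'e's lemma, almost everywhere convergence of densities to a density implies convergence in $L_1$. Integrating out $w$ completes the proof.
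\end{proof}

\begin{remark}
    Without conditioning variables, this argument shows that the Gaussian copula recursion converges in total variation for every $\rho \in (0,1)$. The range $\rho < 1/\sqrt{3}$ is due to \citet[Theorem~5]{fong2023}, and \citet[Section~3.2]{garelli2024} list the case $\rho = 0.9$ as unknown.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:iv}} \label{app:iv}

\begin{proof}[Proof of Corollary~\ref{cor:iv}]
Theorem~\ref{thm:main}, with no covariates and $(x, z)$ as the treatment level, shows that both outcome distributions in \eqref{eq:iv} almost surely converge weakly to probability measures.

The proportions of the observed $(X, Z)$ cells form a P\'olya urn. They converge almost surely to a Dirichlet vector whose parameters are the observed counts \citep{blackwell1973}. The limits of $p_i(X = 1 \mid Z = z)$, $z = 0, 1$, are thus independent, and each either has a beta distribution or equals its initial value. Their difference is therefore atomless or equal to $p_{CP,n}$, and in both cases it is non-zero almost surely.

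Hence $\lambda_i$ has a finite limit, and we may pass to the limit in \eqref{eq:iv}. The two coefficients sum to one. If infinitely many terms are non-negative measures, the limit assigns a non-negative integral to every non-negative bounded continuous function, so it is a probability measure.
\end{proof}

\section{A counterexample for general covariate rules} \label{app:example}

We construct a covariate predictive that concentrates on a shrinking interval, on which the outcome predictive keeps moving. Let $Y$ and $W$ take values in $[0,1)$, with Lebesgue dominating measures and an arbitrary treatment rule. Put $t_i = \frac12 + \frac16 \sin(\log i)$. This sequence lies in $[\frac13, \frac23]$, does not converge, and satisfies $|t_i - t_{i-1}| \leq 1/(3i) \leq \alpha_i/3$ for $i \geq 2$.

Start from $I_n = [0,1)$ and $h_n \equiv t_n$. At every step, use the predictive densities
\[
    p_i(w) = 2^{i-n}\, 1\{w \in I_i\}, \qquad
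    p_i(y \mid x, w) =
    \begin{cases}
        2 h_i(w), & y < 1/2, \\
        2 (1 - h_i(w)), & y \geq 1/2.
    \end{cases}
\]
Here $I_i$ is the left half of $I_{i-1}$ if $V_i = P_{i-1}(Y_i \mid X_i, W_i)$ is less than $1/2$, and the right half otherwise, while
\[
    h_i(w) =
    \begin{cases}
        t_i, & w \in I_i, \\
        2 t_{i-1} - t_i, & w \in I_{i-1} \setminus I_i, \\
        h_{i-1}(w), & w \notin I_{i-1}.
    \end{cases}
\]
Then $0 \leq h_i \leq 1$, so the outcome density is at most $2$. Given $\mathcal{F}_{i-1}$, each point of $I_{i-1}$ belongs to $I_i$ with probability $1/2$, so Assumption~\ref{ass:mart} holds.

The outcome update has the form \eqref{eq:copula} with $a_i = \alpha_i$ and a copula density that depends on the step and on $w$. Outside $I_{i-1}$ it is $c = 1$. On the right and left halves of $I_{i-1}$ it is, respectively,
\[
    c(u, v) = 1 \pm \frac{t_i - t_{i-1}}{\alpha_i} \left( \frac{1\{u < t_{i-1}\}}{t_{i-1}} - \frac{1\{u \geq t_{i-1}\}}{1 - t_{i-1}} \right) \operatorname{sgn}\left(v - \tfrac12\right),
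\]
which has uniform marginals and takes values in $[0, 2]$.

However, $p_i(w)$ is supported on $I_i$, where $h_i = t_i$. So $P_i(y(x))$ is a distribution on $[0,1]$ with mean $3/4 - t_i/2$. These means do not converge, and hence $P_i(y(x))$ has no weak limit on any path.

\end{document}
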